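# Threshold Schedules in the Generalized Cutting Plane Method with a Sharp Criterion for Sparse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Capra-cutting plane method minimizes the pseudonorm $\ell_0$ over a compact subset of the unit sphere of $\mathbb R^n$, after discarding the vectors that have a nonzero entry of magnitude below a threshold $\eta$. A threshold that spares an optimal solution is not known beforehand. We ask how fast it can be lowered while the method runs. For $n\ge3$ and nonincreasing thresholds $\eta_i\to0$, we prove that the method with minimal norm subgradients converges, on every compact set and from every starting index, if and only if $\sum_i\eta_i^{n-2}=+\infty$. Convergence is meant in upper limit for the values and along a subsequence for the iterates. No other choice of subgradients allows a faster schedule. The criterion extends to every lower semicontinuous semialgebraic function on the sphere with finitely many values, the exponent being the dimension, assumed positive, of its discontinuity set. Finally, for fixed $n\geq3$ and a small constant threshold $\eta$, we show that the worst-case number of nonoptimal iterates for $\ell_0$ is of order $\eta^{-(n-2)}$.

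**Keywords** cutting plane method; generalized convexity; pseudonorm $\ell_0$; subgradient selector; threshold schedule

## 1 Introduction

A cutting plane method replaces the objective function by a maximum of minorants, called cuts, and adds a cut at each minimizer of this model. Kelley [6] proved convergence for affine cuts with bounded slopes. Pallaschke and Rolewicz [8, Theorem 9.1.1] and Rubinov [11, Propositions 9.2, 9.3] treated more general cuts under equicontinuity-like assumptions.

Rakotomandimby, Chancelier, De Lara and Le Franc [10] observed that equicontinuity is only needed for the subgradients that are actually selected. With the formulas of [7], this allowed them to minimize the pseudonorm $\ell_0$, the number of nonzero entries of a vector. However, their assumption forces the objective function to be continuous on the constraint set [10, Proposition 3]. They therefore replace a compact subset $X$ of the unit sphere by $X\cap R_\eta$, where $R_\eta$ consists of the vectors whose nonzero entries have magnitude at least $\eta$. This leaves the problem of finding $\eta$ such that $R_\eta$ contains an optimal solution [10, Remark 9].

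A natural remedy is to use a threshold $\eta_i$ at step $i$, to keep all past cuts, and to let $\eta_i$ decrease to zero. Every feasible point then becomes available in finite time. But the cuts become steeper, and each excludes a smaller region. *Which schedules $\{\eta_i\}$ make the method converge?*

To our knowledge, this question has not been studied, and [10] is the closest work. Our answer has the same form as Hajek's divergent series criterion for simulated annealing [5], although the proofs are unrelated. Counting iterates by packing the balls they exclude is classical for Lipschitz methods such as Piyavskii's [9]. Measuring a ball by its shadow on a nearby boundary is familiar from Whitney decompositions and Carleson measures.

**Contributions.** Theorem 3 is a convergence result for general couplings that allows the objective function to be discontinuous on the constraint set. It requires each cut to be nearly exact around two points. Proposition 6 gives conditions under which a fast schedule stalls. Together, they yield a necessary and sufficient condition for lower semicontinuous semialgebraic functions on the sphere that take finitely many values and have a discontinuity set of positive dimension (Theorem 7).

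For $\ell_0$ with $n\ge3$, the condition is $\sum_i\eta_i^{n-2}=+\infty$, and failure already occurs on convex cones (Theorem 9). The same cones show that no subgradient selector allows the threshold to be dropped. Proposition 10 gives, for fixed $n$, the exact order in $\eta$ of the number of nonoptimal iterates of the algorithm of [10]. Throughout, subproblems are assumed to be solved exactly.

**Notations and basic definitions.** In a metric space $(\mathcal X,d)$, the closed ball of center $x$ and radius $r$ is $B(x,r)$. The space is *doubling* if, for every $\Lambda\ge1$, there is $N$ such that no ball of radius $\Lambda r$ contains more than $N$ points at mutual distances greater than $r$, whatever $r>0$. Subsets of $\mathbb R^n$ are doubling. We write lsc and usc for lower and upper semicontinuous, and $s_+=\max\{s,0\}$.

**Notions in generalized convexity.** Given a coupling $c\colon\mathcal X\times\mathcal Y\to\mathbb R$ and a function $h\colon\mathcal X\to\mathbb R$, set
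$$a_{x,y}(x')=h(x)+c(x',y)-c(x,y).$$
The *$c$-subdifferential* $\partial_ch(x)$ is the set of $y\in\mathcal Y$ such that $a_{x,y}\le h$. For such $y$, we call $a_{x,y}$ a *cut* at $x$. Following [10], a *dual selector* $Y$ assigns to each $x$ a nonempty set $Y(x)\subset\partial_ch(x)$. A single-valued one is a *subgradient selector*.

**Outline.** Sect. 2 deals with general couplings and Sect. 3 with the Capra coupling. Appendix A contains the semialgebraic facts that we use and a table of critical exponents.

## 2 Generalized cutting plane method with a threshold schedule

In §2.1, we show that slow schedules converge. In §2.2, we describe a configuration in which fast schedules stall.

In this section, $(\mathcal X,d)$ is a compact metric space, each $c(\cdot,y)$ is lsc, and $\partial_ch(x)\neq\emptyset$ for all $x\in\mathcal X$. Thus $h$ is lsc, as the supremum of its cuts. We fix a usc function $\rho\colon\mathcal X\to\,]0,1]$ and define the compact sets
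$$R_\eta=\{x\in\mathcal X\mid\rho(x)\ge\eta\}.$$

### 2.1 Convergence theorem under a two-point property

**Definition 1** *A* schedule *is a nonincreasing sequence $\{\eta_i\}_{i\ge0}$ of positive numbers. It is* vanishing *if $\eta_i\to0$. Let $X\subset\mathcal X$ be compact and $Y$ be a dual selector. A* run *starts from some $x^0\in X\cap R_{\eta_0}$ and satisfies, for $i\ge1$,*
$$x^i\in\mathop{\arg\min}_{x\in X\cap R_{\eta_i}}\ \max_{j<i}a^j(x),\qquad z^i=\max_{j<i}a^j(x^i),\tag{1}$$
*where $a^j=a_{x^j,y^j}$ and $y^j\in Y(x^j)$. The run* converges *if $\limsup_iz^i=h^*:=\min_Xh$ and a subsequence of $\{x^i\}$ tends to a point of $\arg\min_Xh$.*

*A vanishing schedule is* admissible for $Y$ *if, for every starting index $k\ge0$ and every compact set $X$, all runs with schedule $\{\eta_{k+i}\}_{i\ge0}$ converge.*

The minimum in (1) is attained, by compactness and lower semicontinuity. The values $z^i$ need not be monotone, because the constraint set grows. However,
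$$R_{\eta_i}\cap\arg\min_Xh\ne\emptyset\implies z^i\le h^*.\tag{2}$$
For a vanishing schedule, the left-hand side holds for all large $i$.

**Definition 2** *Let $\alpha>0$. A dual selector $Y$ has the* two-point property of exponent $\alpha$ *if there are a mapping $\pi\colon\mathcal X\to\mathcal X$, a constant $L\ge1$ and a finite Borel measure $\mu$ on $\mathcal X$ such that*
$$d(x,\pi(x))\le L\rho(x),\qquad\mu\big(B(\pi(x),r)\big)\ge r^\alpha,\qquad\forall x\in\mathcal X,\ \forall r\in\,]0,1],\tag{3a}$$
*and if, for every $\varepsilon>0$, there is $\theta\in\,]0,1]$ such that, for all $x\in\mathcal X$ and $y\in Y(x)$, the inequality*
$$a_{x,y}\ge h(p)-\varepsilon\quad\text{on }B(p,\theta\rho(x))\tag{3b}$$
*holds for $p=x$ and, when $\rho(x)<1$, also for $p=\pi(x)$.*

In Sect. 3, $\pi(x)$ will be a discontinuity point of $h$.

**Theorem 3** *Suppose that $\mathcal X$ is doubling and that $Y$ has the two-point property of exponent $\alpha$. Then every vanishing schedule with $\sum_i\eta_i^\alpha=+\infty$ is admissible for $Y$.*

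The proof rests on a packing estimate. We write $\rho_i=\rho(x^i)$ and $p^i=\pi(x^i)$.

**Lemma 4** *Suppose that $\mathcal X$ is doubling and that (3a) holds. For each $\theta\in\,]0,1]$, there is $C<+\infty$ with the following property. Let $\{\eta_i\}$ be any schedule, let $I\subset\mathbb N$, and let the points $x^i\in R_{\eta_i}$, $i\in I$, satisfy, for all $j<i$ in $I$,*
$$d(x^i,x^j)>\theta\rho_j,\tag{4a}$$
$$d(x^i,p^j)>\theta\rho_j.\tag{4b}$$
*Then $\sum_{i\in I}\eta_i^\alpha\le C$. For a constant schedule, (4b) is not needed.*

**Proof.** First, we partition $I$ into the classes
$$I_m=\{i\in I\mid2^m\le\rho_i/\eta_i<2^{m+1}\},\qquad m\ge0.$$
As the schedule is nonincreasing, we have $\rho_i\le2\rho_j$ for $j<i$ in $I_m$.

Second, we bound the overlap of the balls $B_i=B(p^i,\theta\rho_i/6)$ within one class. Suppose that the balls indexed by $J\subset I_m$ have a common point, and let $j=\min J$. For $i\in J\setminus\{j\}$, we have $d(p^i,p^j)\le\theta\rho_j/2$. By (4b) and (3a),
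$$\theta\rho_j<d(x^i,p^j)\le L\rho_i+\theta\rho_j/2,$$
so that $\rho_i\ge\theta\rho_j/(2L)$. For a constant schedule, this bound follows directly from $\rho_i\ge\rho_j/2$.

By (4a), the points $x^i$, $i\in J$, are thus at mutual distances greater than $\theta^2\rho_j/(2L)$. They all lie in $B(p^j,3L\rho_j)$. As $\mathcal X$ is doubling, $|J|\le N$ for some $N$ depending only on $\mathcal X$, $L$ and $\theta$.

Lastly, (3a) gives
$$\sum_{i\in I_m}(\theta2^m\eta_i/6)^\alpha\le\sum_{i\in I_m}\mu(B_i)\le N\mu(\mathcal X).$$
Summing over $m$, we obtain the result with $C=(6/\theta)^\alpha N\mu(\mathcal X)/(1-2^{-\alpha})$. □

We now prove Theorem 3.

**Proof.** Every tail of the series diverges, so it suffices to treat the starting index $0$. Consider a run. Its cluster points form a nonempty compact set $\Omega\subset X$. Let $\zeta=\min_\Omega h\ge h^*$. By (2), $\limsup_iz^i\le h^*$. Hence both assertions of convergence follow from $\limsup_iz^i\ge\zeta$, which we prove by contradiction.

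Suppose that $z^i<\zeta-2\varepsilon$ for some $\varepsilon>0$ and all $i\ge k$. Let $\theta$ be given by (3b). The set $U=\{h>\zeta-\varepsilon\}$ is open and contains $\Omega$, and $d(x^i,\Omega)\to0$. After increasing $k$, there is thus $\delta\in\,]0,1]$ such that $B(x^i,L\delta)\subset U$ for all $i\ge k$.

Let $k\le j<i$. By (1), $a^j(x^i)\le z^i<\zeta-2\varepsilon$. By (3b), $a^j>\zeta-2\varepsilon$ on $B(x^j,\theta\rho_j)$. This proves (4a).

By (4a) and compactness, only finitely many indices satisfy $\rho_j\ge\delta$. Increasing $k$ again, we have $\rho_j<\delta$, hence $p^j\in U$, for all $j\ge k$. The same argument with $p=p^j$ proves (4b). Lemma 4 now gives $\sum_{i\ge k}\eta_i^\alpha<+\infty$, a contradiction. □

### 2.2 Stalling of fast schedules

Let $\alpha\ge1$ be an integer. For $b_0>0$, we set
$$Q=\{(t,u)\in\mathbb R^\alpha\times\mathbb R\mid\|t\|\le b_0,\ 0\le u\le b_0\}.$$
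One may think of $t$ as a position along the discontinuity set, and of $u$ as a height above it.

**Definition 5** *Let $y^0\in\partial_ch(x^0)$ and $a^0=a_{x^0,y^0}$. A* trap of dimension $\alpha$ *for $(x^0,y^0)$ consists of constants $b_0>0$ and $K\ge1$, a continuous mapping $\Phi\colon Q\to\mathcal X$, and a function $v\colon\mathcal X\to\mathbb R\cup\{+\infty\}$ such that*
$$a^0(x)\le a^0(x')\implies v(x)\ge v(x'),\qquad\forall x,x'\in\mathcal X,\tag{5a}$$
*and such that, for all $x=\Phi(t,u)$ and $x'=\Phi(t',u')$,*
$$\|t\|^2-Ku\le v(x)\le\|t\|^2-u/K,\tag{5b}$$
$$\rho(x)\ge u/K,\tag{5c}$$
$$0<Ku<\|t'-t\|\implies a_{x,y}(x')\le a^0(x'),\qquad\forall y\in\partial_ch(x).\tag{5d}$$

These conditions remain true when $K$ is increased. Condition (5d) says that a cut taken at height $u$ improves on the first cut only within distance $Ku$.

**Proposition 6** *Consider a trap of dimension $\alpha$ and set $b=\min\{b_0/2,1/(8K^2)\}$. There is $\sigma>0$ such that, for every schedule with $\sum_i\eta_i^\alpha\le\sigma$, we have $x^0\in R_{\eta_0}$, and there is a convex nondecreasing function $\psi\colon\mathbb R\to\mathbb R_+$, vanishing exactly on $]-\infty,b^2]$, with the following property. Let*
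$$Q_\psi=\{(t,u)\in Q\mid\|t\|\le2b,\ u\ge\psi(\|t\|^2)\},$$
*and let $X$ be a compact set containing $x^0$ such that*
$$X\cap\{v>b^2\}\subset\Phi(Q_\psi)\subset X.\tag{6}$$
*Then every run starting from $(x^0,y^0)$, whatever the later subgradients, satisfies*

- *$x^i\in\Phi(Q\cap\{u>0\})$ for all $i\ge1$;*
- *$\sup_iz^i<h(\Phi(0,0))$.*

*The same holds if the constraint $x\in R_{\eta_i}$ is dropped from (1).*

**Proof.** First, we define $\sigma$ and $\psi$. Let $A>0$ be a constant, chosen below in terms of $\alpha$, $b$ and $K$ only. Set
$$H_i=K\eta_i,\qquad\beta_i=b^2+A\sum_{l\ge i}H_l^\alpha,\qquad\gamma_i=\beta_i+2KH_i.$$
Since $\eta_0\le\sigma^{1/\alpha}$, we can take $\sigma$ so small that $\gamma_0\le4b^2$, $H_0\le b_0$ and $\eta_0\le\rho(x^0)$. The sequences $\beta_i$ and $\gamma_i$ decrease strictly to $b^2$. The function
$$\psi(s)=\sum_{l\ge0}(H_l-H_{l+1})(s-\gamma_l)_+$$
is convex and nondecreasing. It vanishes exactly on $]-\infty,b^2]$, because $\sum_{l\ge i}(H_l-H_{l+1})=H_i>0$ for every $i$. As $\gamma_i-\gamma_l\le1$ for $l\geq i$, we also have $\psi(\gamma_i)\le H_i$.

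Second, we exhibit feasible points for step $i$. Consider the shell
$$T_i=\{t\in\mathbb R^\alpha\mid\beta_i+KH_i\le\|t\|^2\le\gamma_i\}.$$
Its squared radii lie in $[b^2,4b^2]$ and differ by $KH_i$. Its volume is therefore at least $C_1H_i$, where $C_1>0$ depends only on $\alpha,b,K$. For $t\in T_i$, we have $(t,H_i)\in Q_\psi$. By (6), (5c) and (5b),
$$\Phi(t,H_i)\in X\cap R_{\eta_i},\qquad v(\Phi(t,H_i))\ge\beta_i.\tag{7}$$

Third, we prove by induction that $v(x^i)\ge\beta_i$ for all $i\ge1$. Assume this for $1\le j<i$. For such $j$, (6) gives $x^j=\Phi(t^j,u_j)$ with $(t^j,u_j)\in Q_\psi$. By (5b),
$$\|t^j\|^2\ge\beta_j+u_j/K>b^2,\qquad\text{hence}\qquad u_j\ge\psi(\|t^j\|^2)>0.\tag{8}$$
Let $Z_j=\{t\mid\|t-t^j\|\le Ku_j\}$. For $t\in Z_j$, using $\|t^j\|\le2b$ and $4bK\le1/(2K)$, we get
$$\|t\|^2\ge\|t^j\|^2-4bKu_j\ge\beta_j+\frac{u_j}{2K}.$$
Consequently, if $Z_j$ meets $T_i$, then
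$$A(i-j)H_i^\alpha+\frac{u_j}{2K}\le\beta_j-\beta_i+\frac{u_j}{2K}\le2KH_i.$$
So at most $2KH_i^{1-\alpha}/A$ of the balls $Z_j$ meet $T_i$, and each of these has radius at most $4K^3H_i$. Their total volume is at most $C_2H_i/A$, where $C_2$ depends only on $\alpha$ and $K$.

We choose $A>C_2/C_1$. Then some $t\in T_i$ lies in none of the $Z_j$. Let $\tilde x^i=\Phi(t,H_i)$. By (5d), $\max_{j<i}a^j(\tilde x^i)=a^0(\tilde x^i)$. As $\tilde x^i$ is feasible by (7),
$$a^0(x^i)\le z^i\le a^0(\tilde x^i).\tag{9}$$
By (5a) and (7), $v(x^i)\ge v(\tilde x^i)\ge\beta_i$. This completes the induction, and (8) gives the first assertion.

Lastly, fix $\bar t$ with $\|\bar t\|=b$. By (5b) and (7), $v(\tilde x^i)>b^2=v(\Phi(\bar t,0))>0=v(\Phi(0,0))$. Thus (9) and (5a) give
$$z^i<a^0(\Phi(\bar t,0))<a^0(\Phi(0,0))\le h(\Phi(0,0)),$$
which is the second assertion. We never used that $x^i\in R_{\eta_i}$, so the proof also applies without this constraint. □

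## 3 Critical schedules for the Capra-cutting plane method

Let $S$ be the Euclidean unit sphere of $\mathbb R^n$. The Capra coupling [3] equals $\langle x\mid y\rangle/\|x\|$ for $x\ne0$, and $0$ for $x=0$. We restrict it to the sphere, taking $\mathcal X=S$, $\mathcal Y=\mathbb R^n$ and $c(x,y)=\langle x\mid y\rangle$. A Capra-subgradient at $x\in S$ of a function on $\mathbb R^n$ is a $c$-subgradient of its restriction to $S$. Our negative results therefore cover all Capra-subgradients.

In §3.1, we characterize the admissible schedules for step functions. In §3.2, we turn to $\ell_0$.

### 3.1 Necessary and sufficient condition for step functions

We call $h\colon S\to\mathbb R$ a *step function* if it is lsc, semialgebraic and takes finitely many values. Its discontinuity set $\Sigma$ is the union of the boundaries of its level sets. Thus $\Sigma$ is compact, semialgebraic and of dimension at most $n-2$, and $h$ is locally constant outside $\Sigma$. For nonconstant $h$, we denote by $\kappa$ and $\Delta$ the smallest and the largest positive difference between two values of $h$.

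A radial vector $y=\lambda x$ gives
$$a_{x,\lambda x}(x')=h(x)-\tfrac\lambda2\|x'-x\|^2,\qquad\forall x'\in S.\tag{10}$$
We define the *radial selector* $D(x)=\lambda(x)x$, where $\lambda(x)$ is the least $\lambda\ge1$ for which (10) is a minorant of $h$:
$$\lambda(x)=\max\Big\{1,\ \sup_{h(x')<h(x)}\frac{2(h(x)-h(x'))}{\|x-x'\|^2}\Big\}.\tag{11}$$
The set $\{h<h(x)\}$ is compact and the ratio is usc on it, so the supremum is attained when this set is nonempty.

The function $\lambda$ is lsc. Indeed, for $\Lambda\ge1$, the set $\{\lambda\le\Lambda\}$ is the intersection over $x'$ of the closed sets $\{x\mid h(x)\le h(x')+\frac\Lambda2\|x-x'\|^2\}$. We define $R_\eta$ by means of any usc function $\rho\colon S\to\,]0,1]$ such that
$$1\le\lambda(x)\rho(x)^2\le2,\qquad\forall x\in S.\tag{12}$$
One possible choice is $\rho=\lambda^{-1/2}$.

**Theorem 7** *Let $h$ be a step function whose discontinuity set has dimension $\alpha\ge1$, and let $\rho$ satisfy (12). For a vanishing schedule, the following are equivalent:*

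1. *$\sum_i\eta_i^\alpha=+\infty$;*
2. *the schedule is admissible for the radial selector $D$;*
3. *the schedule is admissible for at least one dual selector.*

The next lemma explains why changing the selector cannot help.

**Lemma 8** *Let $h$ be a nonconstant step function and let $\rho$ satisfy (12). If $x\notin\Sigma$, then $\partial_ch(x)\subset\mathbb R_+x$. Moreover, let $\Phi\colon Q\to S$ be bi-Lipschitz and suppose that, for some $C_0>0$ and all $(t,u)\in Q$ with $u>0$,*
$$\operatorname{dist}(\Phi(t,u),\Sigma)\ge C_0u,\qquad h(\Phi(t,0))<h(\Phi(t,u)).\tag{13}$$
*Then, for any given first cut $a^0$, conditions (5c) and (5d) hold for $K$ large enough.*

**Proof.** Let $x\notin\Sigma$ and $y\in\partial_ch(x)$. As $h$ is constant near $x$, the function $\langle\cdot\mid y\rangle$ has a local maximum on $S$ at $x$. Hence $y\in\mathbb R_+x$.

Let now $x=\Phi(t,u)$ with $u>0$. The function $h$ is constant on the connected set $\{x'\in S\mid\|x'-x\|<C_0u\}$. By (11) and (12), $\rho(x)\ge\min\{1,C_0u/\sqrt{2\Delta}\}$. This gives (5c), which is trivial for $u=0$.

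Let $y=\lambda x\in\partial_ch(x)$ and $p=\Phi(t,0)$. From $a_{x,y}(p)\le h(p)\le h(x)-\kappa$, we get $\lambda\ge2\kappa/\|x-p\|^2$. Let $\Lambda$ be a bi-Lipschitz constant of $\Phi$. For $x'=\Phi(t',u')$ with $\|t'-t\|>Ku$, (10) yields
$$a_{x,y}(x')\le\max_Sh-\kappa\frac{\|x'-x\|^2}{\|x-p\|^2}\le\max_Sh-\frac{\kappa K^2}{\Lambda^4}.$$
For $K$ large enough, this is at most $\min_Sa^0$, which gives (5d). □

We now prove Theorem 7.

**Proof.** The implication 2 ⇒ 3 is immediate.

First, we prove 1 ⇒ 2 by checking the two-point property. We define $\pi\colon S\to\Sigma$ as follows.

- If $x\in\Sigma$, we set $\pi(x)=x$.
- If $x\notin\Sigma$ and $\lambda(x)=1$, then $\rho(x)=1$, and we take any $\pi(x)\in\Sigma$.
- Otherwise, $\pi(x)$ is a point attaining the supremum in (11). It belongs to $\Sigma$: if $h$ were constant near it, moving it slightly towards $x$ would increase the ratio.

In the last case, $\|x-\pi(x)\|^2\le2\Delta/\lambda(x)\le2\Delta\rho(x)^2$. Hence (3a) holds with $L=\max\{2,\sqrt{2\Delta}\}$ and the measure $\mu$ of Appendix A.1.

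Let $p=x$, or let $p=\pi(x)$ with $\rho(x)<1$. By construction, $a_{x,D(x)}(p)=h(p)$. For $x'\in B(p,\theta\rho(x))$ with $\theta\le1$, (10) and (12) give
$$a_{x,D(x)}(x')\ge h(p)-\tfrac{\lambda(x)}2(2L\theta+\theta^2)\rho(x)^2\ge h(p)-(2L+1)\theta.$$
This proves (3b), and Theorem 3 applies.

Second, towards 3 ⇒ 1, we construct a trap for an arbitrary dual selector $Y$. Choose $w\in\Sigma$ near which $\Sigma$ is a smooth submanifold of dimension $\alpha$ (Appendix A.1). Choose a neighborhood $U$ of $w$ in $S$ on which $h\ge h(w)$, and which a chart maps onto an open ball, with $\Sigma\cap U$ mapped onto a central section.

The set $U\setminus\Sigma$ has one or two components, and $h$ is constant on each. Let $W$ be a component with the largest value $h_+$. Since $\Sigma\cap U\subset\overline W$ and $h$ is lsc, $h\le h_+$ on $U$. An lsc function is continuous at any local maximum, so
$$h<h_+\quad\text{on }\Sigma\cap U.\tag{14}$$

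Let $\nu$ be a unit vector tangent to $S$ at $w$, normal to $\Sigma$, and pointing into $W$. For small $s>0$, set
$$x^0=\frac{w+s\nu}{\sqrt{1+s^2}}\in W,\qquad v(x)=\langle w-x\mid w+s\nu\rangle=\tfrac12\|x-w\|^2-s\langle x\mid\nu\rangle.$$
Take $y^0\in Y(x^0)$. By Lemma 8 and (14), $y^0$ is a positive multiple of $x^0$. Thus $v$ is a decreasing affine function of $a^0$, which gives (5a).

Restricted to $\Sigma$, both terms of $v$ are critical at $w$, and the first has a positive definite Hessian. We fix $s$ so small that $w$ is a nondegenerate local minimum of $v|_\Sigma$. The Morse lemma provides a smooth local parametrization $\varphi$ of $\Sigma$ with $\varphi(0)=w$ and $v(\varphi(t))=\|t\|^2$. We define
$$\Phi(t,u)=\frac{\varphi(t)+u\nu}{\|\varphi(t)+u\nu\|}.$$
At the origin, the differential of $\Phi$ is injective, $\partial_u\Phi=\nu$, and $\partial_u(v\circ\Phi)=-s$. Hence, for small $b_0$, the mapping $\Phi$ is bi-Lipschitz from $Q$ into $U$, and (5b) holds for large $K$.

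In the chart, the component of $\Phi(t,u)$ normal to the section vanishes at $u=0$, and its derivative in $u$ is close to a fixed nonzero vector pointing into $W$. After decreasing $b_0$, we therefore have $\Phi(t,u)\in W$ and $\operatorname{dist}(\Phi(t,u),\Sigma)\ge C_0u$ for $u>0$. With (14), this gives (13). By Lemma 8, we have a trap of dimension $\alpha$.

Lastly, suppose that $\sum_i\eta_i^\alpha<+\infty$. We apply Proposition 6 to a tail of the schedule whose sum is at most $\sigma$, and we take $X=\{x^0\}\cup\Phi(Q_\psi)$. Condition (6) holds because $v(x^0)<0$. As $w\in X\subset U$, we have $h^*=h(w)$. Every run from $(x^0,y^0)$ thus satisfies $\sup_iz^i<h^*$, and the schedule is not admissible for $Y$. □

### 3.2 Application to $\ell_0$ minimization

Let $n\ge3$ and $h=\ell_0$. Then $\Sigma=\{x\in S\mid\ell_0(x)<n\}$ has dimension $n-2$. Let $x_-$ be the smallest magnitude of a nonzero entry of $x\in S$. By [10, Equation (25)], the Capra-subgradient of minimal norm is $\lambda^*(x)x$, where
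$$\lambda^*(x)=\frac{1+\sqrt{1-x_-^2}}{x_-^2}.$$

This is the radial selector. Indeed, $\lambda(x)\le\lambda^*(x)$ by the definition of $\lambda(x)$, and both equal $1$ when $\ell_0(x)=1$. When $\ell_0(x)\ge2$, let $\hat x$ be obtained by setting one entry of magnitude $x_-$ to zero and normalizing. Then
$$\ell_0(\hat x)=\ell_0(x)-1,\qquad\|x-\hat x\|^2=2\Big(1-\sqrt{1-x_-^2}\Big)=2/\lambda^*(x).$$
So $\lambda(x)=\lambda^*(x)$, and we may take $\pi(x)=\hat x$ for $x\notin\Sigma$.

The function $\rho(x)=x_-$ is usc and satisfies (12). We use it from now on. The sets $R_\eta$ are then those of [10], and a constant schedule gives exactly the algorithm of [10, Proposition 8].

**Theorem 9** *Let $n\ge3$, $h=\ell_0$ and $e_n=(0,\dots,0,1)$.*

1. *A vanishing schedule is admissible for the minimal norm selector if and only if $\sum_i\eta_i^{n-2}=+\infty$. Otherwise, it is admissible for no dual selector.*
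2. *For every subgradient selector, there are $\sigma>0$ and $x^0\in S$ with the following property. For every schedule with $\sum_i\eta_i^{n-2}\le\sigma$, we have $x^0\in R_{\eta_0}$, and there is a closed convex cone $\mathcal C\subset\mathbb R^n_+$, containing $x^0$ and $e_n$, such that every run from $x^0$ on $X=\mathcal C\cap S$ has $\ell_0(x^i)=n$ for all $i$. All its cluster points satisfy $\ell_0\ge n-1$, whereas $\min_X\ell_0=1$. The same holds if the constraint $x\in R_{\eta_i}$ is dropped from (1).*

For example, $\eta_i=(i+1)^{-q}$, with $q>0$, is admissible for the minimal norm selector exactly when $q\le1/(n-2)$. Closed convex cones are Capra-convex [4, Corollary 2.6], so Capra-convexity of the constraints does not prevent the failure.

**Proof.** Item 1 is a case of Theorem 7. For Item 2, let $w=(1,\dots,1,0)/\sqrt{n-1}$ and identify $\{w,e_n\}^\perp$ with $\mathbb R^{n-2}$. For $t$ in this space and $u\ge0$, set
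$$\Phi(t,u)=\frac{w+t+ue_n}{\sqrt{1+\|t\|^2+u^2}},\qquad x^0=\Phi(0,1),\qquad v(x)=\frac1{2\langle x\mid x^0\rangle_+^2}-1,$$
with $1/0=+\infty$.

First, we check that this is a trap for $b_0=1/(2\sqrt n)$. The point $x^0$ has full support and does not minimize $\ell_0$ on $S$. By Lemma 8, $y^0$ is a positive multiple of $x^0$, so (5a) holds. A direct computation gives
$$v(\Phi(t,u))=\frac{\|t\|^2-2u}{(1+u)^2},\qquad v(e_n)=0.\tag{15}$$
On $Q$, the first expression lies between $\|t\|^2-4u$ and $\|t\|^2-u/2$, which gives (5b).

The mapping $\Phi$ is bi-Lipschitz on $Q$, where the first $n-1$ entries of $w+t$ are at least $b_0$. Thus $\ell_0(\Phi(t,0))=n-1$, and all entries of $\Phi(t,u)$ are at least $u/2$. This gives (13), and Lemma 8 applies.

Second, let $b$, $\sigma$ and $\psi$ be given by Proposition 6. The set
$$G=\{w+t+ue_n\mid\|t\|\le2b,\ u\ge\psi(\|t\|^2)\}$$
is closed and convex. It lies in the hyperplane $\langle\cdot\mid w\rangle=1$ and has recession cone $\mathbb R_+e_n$. Let $\mathcal C$ be the closed convex cone that it generates. Then $X=\mathcal C\cap S$ consists of $e_n$ and of the normalized points of $G$. In particular, $X$ contains $x^0$ and $\Phi(Q_\psi)$.

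By (15), a point of $X$ with $v>b^2$ is of the form $\Phi(t,u)$ with $u<\|t\|^2/2\le2b^2\le b_0$. So (6) holds. By Proposition 6, all iterates after $x^0$ lie in $\Phi(Q\cap\{u>0\})$, where $\ell_0=n$. Their cluster points lie in $\Phi(Q)$, where $\ell_0\ge n-1$. □

The same arguments count the nonoptimal iterates.

**Proposition 10** *For each $n\ge3$, there are constants $C_n,C_n'>0$ such that the following holds for $\ell_0$ and the minimal norm selector.*

1. *In any run with a constant threshold $\eta$, all but at most $C_n\eta^{-(n-2)}$ iterates minimize $\ell_0$ over $X\cap R_\eta$.*
2. *For every small enough $\eta$, there are a closed convex cone $\mathcal C\ni e_n$ and a starting point such that, in every run from this point on $\mathcal C\cap S$ with constant threshold $\eta$, the first $\lfloor C_n'\eta^{-(n-2)}\rfloor$ iterates have full support.*
3. *Consider a run with any schedule. If $h^*\le n-2$ and $R_{\eta_k}$ meets $\arg\min_X\ell_0$, then*
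$$\sum_{i\ge k,\ \ell_0(x^i)>h^*}\eta_i^{n-2}\le C_n.$$
*Hence one of $x^k,\dots,x^m$ is an exact minimizer over $X$ as soon as $\sum_{i=k}^m\eta_i^{n-2}>C_n$.*

**Proof.** Let $\theta$ be given by (3b) for $\varepsilon=1/2$, and let $C_n$ be the corresponding constant in Lemma 4.

For Item 1, let $I$ be the set of indices of the iterates that are not optimal over $X\cap R_\eta$. For $j<i$ in $I$,
$$a^j(x^i)\le z^i\le\min_{X\cap R_\eta}\ell_0\le\ell_0(x^j)-1.$$
By (3b), this implies (4a), and Lemma 4 gives $|I|\eta^{n-2}\le C_n$.

For Item 2, take $\sigma$ from Theorem 9 and set $C_n'=\sigma/2$. Let $\eta^{n-2}\le\sigma/2$ and $N=\lfloor C_n'\eta^{-(n-2)}\rfloor$. The schedule whose first $N$ terms equal $\eta$, and which is halved at each later step, satisfies $\sum_i\eta_i^{n-2}\le(N+1)\eta^{n-2}\le\sigma$. Take the cone and the starting point of Theorem 9. The first $N$ iterates with constant threshold $\eta$ extend to a run with this schedule, so they have full support.

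For Item 3, let $I=\{i\ge k\mid\ell_0(x^i)>h^*\}$. For $j\in I$, either $p^j=x^j$ or $\ell_0(p^j)=n-1$. In both cases, $\ell_0(x^j)$ and $\ell_0(p^j)$ are at least $h^*+1$. Also $\rho_j<1$, since $\ell_0(x^j)\ge2$. For $i>j$, (2) gives $a^j(x^i)\le h^*$. Thus (3b) implies (4a) and (4b), and Lemma 4 applies. □

For comparison, the Lipschitz-like constant in [10, Proposition 8] is of order $\eta^{-2}$. Used in the usual packing argument on $S$, it only gives the bound $O(\eta^{-2(n-1)})$.

## 4 Conclusion

The threshold in the Capra-cutting plane method need not be chosen in advance. For $\ell_0$ in dimension $n\ge3$, it may be lowered to zero along any nonincreasing sequence with $\sum_i\eta_i^{n-2}=+\infty$, and no selector makes any other such sequence admissible. The exponent is the dimension of the discontinuity set, and the same rule holds for all step functions for which this dimension is positive.

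We have not addressed the cost of the nonconvex subproblems (1), nor the dependence of our constants on $n$. The cones of Theorem 9 are not polyhedral. Whether faster schedules suffice for polyhedral cones, and in particular for linear subspaces, remains open.

## A Appendix

### A.1 Two facts on semialgebraic sets

Let $\Sigma\subset\mathbb R^n$ be a compact semialgebraic set of dimension $\alpha\ge1$.

First, $\Sigma$ has a finite stratification into smooth submanifolds such that the frontier of each stratum is a union of strata of smaller dimension [1, Chapter 9]. Near any point of a stratum of dimension $\alpha$, the set $\Sigma$ therefore coincides with that stratum.

Second, by the Yomdin–Gromov lemma [2], $\Sigma$ is the union of the images of finitely many Lipschitz mappings $f_l\colon[0,1]^\alpha\to\mathbb R^n$. Let $\Lambda\ge1$ be a common Lipschitz constant, and let $\mu_0$ be the sum of the images of the Lebesgue measure under the $f_l$. If $w=f_l(\xi)$ and $0<r\le1$, then $f_l^{-1}(B(w,r))$ contains $B(\xi,r/\Lambda)\cap[0,1]^\alpha$. The volume of this set is at least a constant times $r^\alpha$. A suitable multiple $\mu$ of $\mu_0$ thus satisfies $\mu(B(w,r))\ge r^\alpha$ for all $w\in\Sigma$ and $r\in\,]0,1]$.

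### A.2 Summary table of critical exponents

| step function on the unit sphere | discontinuity set | exponent $\alpha$ |
|---|---|---|
| $\ell_0$ on $\mathbb R^n$ | some entry is zero | $n-2$ |
| $\ell_0(Mx)$, for $M\ne0$ with $n$ columns | some nonzero row of $M$ is orthogonal to $x$ | $n-2$ |
| number of nonzero blocks, for a partition of the $n$ entries whose smallest block has size $m$ | some block is zero | $n-m-1$ |
| rank of $p\times q$ matrices, $2\le p\le q$, with the Frobenius norm | rank less than $p$ | $(p-1)(q+1)-1$ |

Table 1: Instances of Theorem 7. When $\alpha\ge1$ and $\rho$ satisfies (12), a vanishing schedule is admissible for the radial selector if and only if $\sum_i\eta_i^\alpha=+\infty$.
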